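\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\bf The Mitra--Stark lower bound on fiber capacity\\
from Newton's shell theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf
Mitra and Stark modelled cross phase modulation in an optical fiber by a
linear Schr\"odinger equation with a Gaussian potential, delta correlated
along the fiber, and found a closed form lower bound to the capacity of
this model. Here their bound is derived from the fact that the Newtonian
potential of a uniform spherical shell nowhere exceeds its value at the
centre. For an input drawn from such a shell, this fact and Jensen's
inequality bound the mutual information, with no use of differential
entropy or of the extremal properties of Gaussians. The same fact and
Markov's inequality bound the chance of accepting a wrong codeword. When
the correlations of the potential decay in time, as the model assumes, a
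variance estimate then shows that every rate below the bound is attained
by codes. No coding theorem is invoked.
}

\bigskip

In a wavelength multiplexed fiber, each channel sees a refractive index
that fluctuates with the traffic in the others. Mitra and Stark \cite{ms}
treated these fluctuations as a random potential. They chose a Gaussian
input, computed the input and output correlators with the help of a path
integral, and applied an inequality, which they credit to Telatar,
comparing the input and output with a jointly Gaussian pair. The model
was developed further in Refs.~\cite{green,wegener}.

Capacity can mean the largest mutual information per unit time, or the
largest rate of reliable communication. Ref.~\cite{ms} bounds the first
and identifies it with the second, a step that needs proof for a channel
with memory. The simplest existing route known to us has a separate
argument for each. For the mutual information, one estimates a Gaussian
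input linearly from the output, bounds the conditional entropy by the
entropy of the estimation error, and applies the maximum entropy theorem
\cite{medard}. A Gaussian auxiliary channel \cite{arnold} gives the same
result. For codes, one adds a large deviation analysis of nearest
neighbour decoding \cite{lapidoth,zhang} or an estimate of spherical caps
\cite{lomnitz}, together with a law of large numbers for the channel. We
keep the linear estimate, and replace both the entropy argument and the
tail calculation by a single classical inequality.

The field in one channel obeys
\begin{equation}
i\partial_z E=\frac{\beta_2}{2}\,\partial_t^2E+V(z,t)E,
\qquad
\langle V(z,t)V(z',t')\rangle=\delta(z-z')K(t-t'),
\label{model}
\end{equation}
for $0\le z\le L$. Here $V$ is real, Gaussian and of mean zero, $K$ is any
continuous covariance function, and $\eta=K(0)$ is the fluctuation
strength of Ref.~\cite{ms}. Angular brackets denote averages, and
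$(f,g)=\int\bar f g\,dt$. The equation is read in the Stratonovich sense,
which conserves energy. Concretely, let $U_0(z)$ be the unitary propagator
for $V=0$, cut the fiber into $m$ slabs of length $h=L/m$, and set
\begin{equation}
E_{k+1}=U_0(h)\,e^{-i\phi_k}E_k,
\qquad
\phi_k(t)=\int_{kh}^{(k+1)h}V(z,t)\,dz .
\label{slab}
\end{equation}
The $\phi_k$ are independent Gaussian processes with covariance $hK$, and
every step preserves the norm. The propagated field $UE_0$ is the mean
square limit of $E_m$ as $m\to\infty$ (this routine fact is checked at the
end of Methods). At the output the amplifiers add independent, circular,
white Gaussian noise, of power $I_n>0$ in the channel bandwidth $B$. The
input power is at most $I>0$. Neither end knows the realisation of $V$.

A block of duration $T=d/B$ consists of $d\ge2$ consecutive orthonormal
Nyquist pulses $e_1,\dots,e_d$. We identify their span with
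$\mathbb C^d$ and measure fields in units of $\sqrt{IT}$, so that unit
vectors meet the power constraint exactly. The receiver records the
components of the output along the pulses $U_0(L)e_j$. A lower bound for
this receiver also holds for one that keeps the whole field. The channel
is now
\begin{equation}
Y=AX+N,\qquad A_{jl}=(U_0(L)e_j,Ue_l).
\label{channel}
\end{equation}
We have $\|A\|\le1$ because $U$ preserves the norm. The components of $N$
are independent, with variance $\sigma^2/d$, where $\sigma^2=I_n/I$.

Let $X$ be uniform on the unit sphere of $\mathbb C^d=\mathbb R^{2d}$. In
this space the potential of a point mass falls off as the power $2-2d$ of
the distance, and Newton's shell theorem gives
\begin{equation}
\big\langle\|X-y\|^{2-2d}\big\rangle\le1
\qquad\text{for every fixed }y\in\mathbb C^d .
\label{newton}
\end{equation}
By Jensen's inequality (see Methods), the mutual information $\mathcal I$
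therefore satisfies, for every $c>0$,
\begin{equation}
\mathcal I(X;Y)\ \ge\ \big\langle\ln\|X-cY\|^{2-2d}\big\rangle
\ \ge\ -(d-1)\ln\big\langle\|X-cY\|^2\big\rangle .
\label{info}
\end{equation}

To evaluate the right side we need one number. Each slab multiplies the
average overlap between the true field and the freely propagated field by
$e^{-\eta h/2}$ (see Methods), so that
\begin{equation}
\big\langle(X,AX)\big\rangle=a,\qquad a=e^{-\eta L/2}.
\label{overlap}
\end{equation}
Also $\langle\|Y\|^2\rangle\le1+\sigma^2$. The choice $c=a/(1+\sigma^2)$
then gives
\begin{equation}
\big\langle\|X-cY\|^2\big\rangle\le1-2ca+c^2(1+\sigma^2)
=1-\frac{e^{-\eta L}I}{I+I_n}=:\varepsilon .
\label{mse}
\end{equation}
Eqs.~\ref{info} and \ref{mse} prove part (a) of the following statement.
Part (b) is obtained from Eq.~\ref{newton} in Methods.

\medskip\noindent{\bf Theorem.} {\it For the channel defined above, put
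\begin{equation}
C_*=B\ln\frac1\varepsilon
=B\ln\Big(1+\frac{e^{-\eta L}I}{I_n+(1-e^{-\eta L})I}\Big).
\label{bound}
\end{equation}

{\rm(a)} For every $K$ and every $d\ge2$, the spherical input has
$\mathcal I(X;Y)/T\ge(1-1/d)\,C_*$. Hence the capacity, defined as the
maximal mutual information per unit time for $T\to\infty$, is at least
$C_*$.

{\rm(b)} Suppose that $K(t)\to0$ as $|t|\to\infty$. Then for every
$0<R<C_*$ there are codes with $\lceil e^{RT}\rceil$ words, each of power
$I$, whose average error probability tends to zero as $T\to\infty$.}

\medskip

The hypothesis in (b) is a weak form of the short range correlation in
time assumed in Ref.~\cite{ms}. For $n_c$ channels of spacing
$\Delta\lambda$, with nonlinear coefficient $\gamma$ and dispersion
parameter $D$, that model sets $L=L_{\rm eff}$ and
$\eta=2\ln(n_c/2)(\gamma I)^2/(BD\Delta\lambda)$. Thus
$\eta L=(I/I_0)^2$ with
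$I_0^2=BD\Delta\lambda/[2\gamma^2\ln(n_c/2)L_{\rm eff}]$, and the sum of
Eq.~\ref{bound} over the channels is
\begin{equation}
C_{LB}=n_cB\ln\Big(1+\frac{e^{-(I/I_0)^2}I}{I_n+(1-e^{-(I/I_0)^2})I}\Big).
\end{equation}
This is the Mitra--Stark bound, with the same constants and at all
powers. As in Ref.~\cite{ms}, the reduction to Eq.~\ref{model} and the
value of $\eta$ are modelling assumptions. The decline of the bound at
high power does not imply a decline of the capacity itself
\cite{secondini}.

The argument is short because the kernel in Eq.~\ref{newton} is already
normalised and has no width to be tuned. Its logarithm gives the rate, and
Markov's inequality applied to it gives the error probability. For part
(a) alone, this proof and the entropy proof both take a few lines, and the
saving is in prerequisites: of information theory we use only the
definition of $\mathcal I$. For part (b) whole steps disappear. There is
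no exponent to compute or optimise, no cap to measure, and no codeword of
excess power to discard. The price is the factor $1-1/d$, which a Gaussian
input avoids and which does not affect the capacity.

The other ingredients are old. Geometric random coding is due to Shannon
\cite{shannon}, and the role of the scaling $c$ is explained by Forney
\cite{forney}. The first step of Eq.~\ref{info} is the Gibbs, or
Donsker--Varadhan, variational inequality with a particular test function.
Dytso and Cardone \cite[Proposition~1]{dytso} obtained the resulting bound
for a spherical source, with $d-\frac12$ in place of $d-1$, from its exact
rate distortion function and inequalities for Bessel functions. Phase
screens and the decay of the mean field are standard for waves in random
media; see Ref.~\cite{dawson} for the continuum equation. What we have not
seen elsewhere is the use of the shell theorem to obtain the information
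bound and the codes together.

\section*{Methods}

\subsubsection*{Newtonian bound to the mutual information}

Let $\Phi(y)$ be the left side of Eq.~\ref{newton}. The function
$\|x\|^{2-2d}$ is harmonic on $\mathbb R^{2d}\setminus\{0\}$. Inside the
unit ball $\Phi$ is thus harmonic and radial, so by the mean value
property it equals $\Phi(0)=1$. Outside, the mean value property in $X$
gives $\Phi(y)=\|y\|^{2-2d}<1$. Fatou's lemma covers $\|y\|=1$. This
proves Eq.~\ref{newton}.

Since $Y$ is a bounded vector plus Gaussian noise, the densities $p(y|x)$
and $p(y)$ are positive, and the logarithms that follow are integrable.
Now
\[
\Big\langle\frac{p(Y)}{p(Y|X)}\,\|X-cY\|^{2-2d}\Big\rangle
=\int p(y)\,\Phi(cy)\,dy\le1 .
\]
By definition $\mathcal I(X;Y)=\langle\ln[p(Y|X)/p(Y)]\rangle$, so the
inequality $\langle\ln f\rangle\le\ln\langle f\rangle$ gives the first
step of Eq.~\ref{info}. With $f=\|X-cY\|^2$ it gives the second.

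\subsubsection*{Average overlap with the free field}

Start Eq.~\ref{slab} from $E_0=X$, and put $F_k=U_0(kh)X$ and
$s_k=(F_k,E_k)$. Then $s_0=1$, and $s_m\to(X,AX)$ in mean square. For each
$t$, $\langle e^{-i\phi_k(t)}\rangle=e^{-\eta h/2}=:b$. As $U_0(h)$ is
unitary,
\begin{equation}
s_{k+1}=(F_k,e^{-i\phi_k}E_k)=b\,s_k+\xi_k,
\qquad \xi_k=\big(F_k,(e^{-i\phi_k}-b)E_k\big).
\label{recursion}
\end{equation}
The phase $\phi_k$ is independent of the past $X,\phi_0,\dots,\phi_{k-1}$,
so $\xi_k$ has mean zero given the past. Hence $\langle s_m\rangle=b^m=a$
for every $m$. This proves Eq.~\ref{overlap} and completes part (a), which
is the statement derived in Ref.~\cite{ms}.

\subsubsection*{Codes attaining the bound}

Choose $r>0$ with $\varepsilon<r^2<e^{-R/B}$. Draw $\lceil e^{RT}\rceil$
codewords independently and uniformly from the unit sphere. The decoder
returns the codeword within distance $r$ of $cY$ if there is exactly one,
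and fails otherwise. A word that was not sent is independent of $Y$. By
Eq.~\ref{newton} and Markov's inequality, it lies that close with
probability at most $r^{2d-2}$. Averaged over codebooks, and therefore for
at least one codebook, the error probability is at most
\[
e^{Rd/B}\,r^{2d-2}+\Pr\big(\|X-cY\|>r\big).
\]
The first term tends to zero by the choice of $r$. For the second, use
$\|AX\|\le1$ to write
\[
\|X-cY\|^2\le1-2c\,{\rm Re}\,(X,AX)+c^2(1+\|N\|^2)
-2c\,{\rm Re}\,(X-cAX,N).
\]
The last term has mean square $O(1/d)$, while $\|N\|^2$ has mean
$\sigma^2$ and variance $\sigma^4/d$. The right side thus tends to
$\varepsilon$ in probability, and part (b) follows, once we show that
$(X,AX)\to a$ in mean square.

By Eq.~\ref{recursion}, $s_m-a=\sum_{k<m}b^{m-1-k}\xi_k$ is a sum of
orthogonal terms, so
$\langle|s_m-a|^2\rangle\le\sum_{k<m}\langle|\xi_k|^2\rangle$. The
covariance of $e^{-i\phi_k}$ at times $t,t'$ is
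$e^{-h(\eta-K(t-t'))}-e^{-h\eta}$. Both exponents are nonpositive, so its
modulus is at most $h|K(t-t')|$. Averaging first over $\phi_k$, and then
using Cauchy--Schwarz with $\|E_k\|=1$, we get
\begin{align}
\langle|\xi_k|^2\rangle
&\le h\Big\langle\iint|K(t-t')|\,|F_k(t)F_k(t')|\,|E_k(t)E_k(t')|
\,dt\,dt'\Big\rangle\notag\\
&\le h\Big\langle\iint K(t-t')^2\,|F_k(t)|^2|F_k(t')|^2
\,dt\,dt'\Big\rangle^{1/2}.
\label{increment}
\end{align}
Only the free field remains, and it is spread out in time. To see this,
let $q(t)=\sum_j|(U_0(kh)e_j)(t)|^2$, so that $\int q\,dt=d$. The value
$q(t)$ is the maximum of $|F_k(t)|^2$ over unit inputs. It is at most $B$,
by Cauchy--Schwarz in frequency, since $F_k$ has norm one and bandwidth
$B$. By rotation invariance $F_k(t)$ is distributed as $\sqrt{q(t)}\,X_1$.
The variable $|X_1|^2$ has the Beta$(1,d-1)$ law, with second moment
$2/(d(d+1))$. Hence
\[
\Big\langle\int|F_k|^4\,dt\Big\rangle
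\le\frac{2}{d^2}\int q^2\,dt\le\frac2T .
\]

Fix $\tau>0$ and put $\kappa=\sup_{|t|>\tau}|K(t)|$. In the last integral
of Eq.~\ref{increment}, the region $|t-t'|>\tau$ contributes at most
$\kappa^2$. The rest contributes at most $2\tau\eta^2\int|F_k|^4dt$,
because $|K|\le\eta$ and
$2|F_k(t)|^2|F_k(t')|^2\le|F_k(t)|^4+|F_k(t')|^4$. Summing over the slabs
and letting $m\to\infty$ gives
\begin{equation}
\big\langle|(X,AX)-a|^2\big\rangle\le L\sqrt{\kappa^2+4\eta^2\tau/T}.
\end{equation}
Let $T\to\infty$ and then $\tau\to\infty$. Since $K$ decays, the right
side tends to zero, which completes part (b).

\subsubsection*{The limit of thin slabs}

This subsection concerns only the meaning of Eq.~\ref{model}, whose norm
preserving propagator is taken as given in Ref.~\cite{ms}. Expand
$K(t-t')=\sum_jv_j(t)v_j(t')$ in a real orthonormal basis of its
reproducing kernel Hilbert space. Then $\sum_jv_j^2=\eta$, and we may take
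$V\,dz=\sum_jv_j\,dw_j$ with independent Brownian motions $w_j(z)$. Put
$u(z)=U_0(-z)E(z)$ and $G_j(z)=U_0(-z)v_jU_0(z)$. In It\^o form,
Eq.~\ref{model} reads
\[
du=-i\sum_jG_j(z)u\,dw_j-\frac\eta2\,u\,dz .
\]
Since $\sum_j\|G_j(z)f\|^2=\eta\|f\|^2$, this is a linear equation in
$L^2(\mathbb R)$ with bounded coefficients. Picard iteration gives a
unique solution with second moment bounded on $[0,L]$.

Let $u_m$ solve the same equation with $G_j(z)$ replaced by $G_j(z_h)$,
where $z_h=h\lfloor z/h\rfloor$. It\^o's formula, applied on each slab to
$\exp(-i\sum_jv_j(t)[w_j(z)-w_j(kh)])$, shows that $U_0(kh)u_m(kh)$ is the
field $E_k$ of Eq.~\ref{slab}. The It\^o isometry and Gronwall's
inequality give
\[
\big\langle\|u(L)-u_m(L)\|^2\big\rangle\le
C\int_0^L\Big\langle\sum_j\big\|[G_j(z)-G_j(z_h)]u(z)\big\|^2
\Big\rangle\,dz,
\]
with $C$ depending only on $\eta$ and $L$. The sum is at most
$4\eta\|u(z)\|^2$. It tends to zero with $h$, because $f\mapsto(v_jf)_j$
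is a bounded map from $L^2$ to $\ell^2(L^2)$ and $U_0$ is strongly
continuous on both spaces. By dominated convergence,
$E_m\to U_0(L)u(L)=UE_0$ in mean square. Linearity and preservation of the
norm pass to the limit, almost surely on each finite dimensional space of
inputs.

\end{document}
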